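# A WEAK-CONTRAST CLASSIFICATION OF POINTWISE MATERIAL CONSTRAINTS IN SEISMIC TOMOGRAPHY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prior knowledge can enter full-waveform inversion through pointwise linear constraints on the Lamé coefficients, such as bounds on Poisson's ratio. We ask which of these constraints restrict the homogenized material, which is what the seismograms see. For isotropic materials in dimension $d=2,3$ and weak contrast, we prove a dichotomy with an explicit criterion. Where a single constraint is active, either the Voigt average of every feasible mixture of nearby materials satisfies it, or such mixtures produce every nearby elastic tensor, anisotropic ones included. A lower bound on Poisson's ratio is of the second kind exactly when it is at least $1/(d+2)$, and an upper bound exactly when it is at most $1/(d+2)$. One scalar field with fixed Poisson's ratio generates all nearby tensors at arbitrarily weak contrast exactly when the ratio equals $1/(d+2)$.

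Consequently, at an $L^\infty$-local minimizer of the unregularized misfit, the entire anisotropic sensitivity kernel vanishes wherever no constraint, or just one of the second kind, is active. For smooth models, regular sources and exact data from a possibly infeasible material near such points, the optimal value under $H^2$-regularization with weight $\alpha$ is $O(\alpha^{1/3})$. This order is sharp if the wavefield is observed everywhere and no feasible material fits the data.

**Key words.** seismic tomography, elastic wave equation, Poisson's ratio, homogenization, G-closure, Tikhonov regularization

**AMS subject classifications.** 35B27, 35R30, 49J45, 74Q15, 86A22

## 1. Introduction.

Seismic waves average over structure that is much finer than their wavelength. A finely layered or granular rock therefore appears in a seismogram as a different, effective material. This matters whenever knowledge about the rock is imposed point by point in an inversion.

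Boehm and Ulbrich [5] developed a function space framework for elastic full-waveform inversion with pointwise linear constraints. In their examples, Poisson's ratio is either fixed or confined to an interval, and in one test the interval excludes the true material. Their analysis concerns a fixed regularization parameter. We ask whether the constraints themselves keep a feasible model from imitating an infeasible one, or whether only the regularization does so.

Optimization in the coefficients of a PDE has long been known to produce microstructure [13], and optimality conditions based on small inclusions of finite contrast can be found in [18]. In seismology, apparent anisotropy goes back to Backus [3], and waveform inversion has been linked to homogenization in [7]. With unrestricted contrast, isotropic phases generate all positive definite elastic tensors [12], and in three dimensions this remains true if Poisson's ratio is prescribed [6]. Box constraints exclude these constructions. At finite contrast, the isotropic part of the set of two-phase composites has been studied from [10] up to the recent preprints [20, 21]. At weak contrast, the second-order expansion of the effective tensor is classical [11]. The tendency of the effective Poisson's ratio toward $1/5$ in three dimensions is also known [8, 19].

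We are not aware of a result that decides when mixtures of arbitrarily weak contrast fill a neighborhood in the space of all elastic tensors. We settle this for every polygon or segment of isotropic materials. The negative half of the answer follows from the classical second-order formula. The positive half is our main contribution and requires third-order terms. For example, in three dimensions the second-order terms of one scalar field span at most 15 of the 21 directions, and at the ratio $1/5$ they do not change the averaged Poisson's ratio at all. We generate the missing directions with triples of plane waves whose wave vectors add up to zero. Such triples also underlie Šverák's example [17], and the symmetrized products they produce are familiar from the theory of exact relations [9].

Section 2 contains the classification. In section 3 we derive its consequences for local minimizers and for vanishing regularization. Section 4 treats common bounds and the test cases of [5], and gives a wave experiment that detects the dichotomy.

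## 2. Analysis of the effective materials.

### 2.1. Parameterization and constraints.

Let $d\in\{2,3\}$ and let $\mathbb S$ be the space of symmetric $d\times d$ matrices, with identity $\mathbf 1$. Elastic tensors are self-adjoint maps on $\mathbb S$. They form a space $\mathbb E$ of dimension 6 or 21, which we equip with the operator norm. Let $P_1$ and $P_2$ be the orthogonal projections onto $\mathbb R\mathbf 1$ and onto the trace-free matrices. The isotropic tensors
$$[\kappa,\mu]:=d\kappa P_1+2\mu P_2$$
form a plane $\mathbb I$. Their first Lamé coefficient is $\lambda=\kappa-2\mu/d$. As in [5], Poisson's ratio is $\nu=\lambda/(2(\lambda+\mu))$ in both dimensions.

The Voigt averages of $X\in\mathbb E$ are
$$\kappa(X)=\frac{\operatorname{tr}(P_1X)}{d},\qquad \mu(X)=\frac{\operatorname{tr}(P_2X)}{2\operatorname{tr}P_2}.$$
They extend every nonzero linear form on $\mathbb I$ to $\mathbb E$:
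$$\ell(X)=a\,\kappa(X)+b\,\mu(X),\qquad (a,b)\ne(0,0).\tag{2.1}$$

The feasible tensors form a compact set $K\subset\mathbb I$ on which $\kappa,\mu>0$. We assume that $K$ is a convex polygon or a segment. For a fixed $C=[\kappa,\mu]\in K$ we set $K_\delta=\{X\in K:|X-C|\le\delta\}$ and
$$L=\lambda+2\mu,\qquad \tau=\frac{(d+2)\mu}{2(\kappa+2\mu)},\qquad q=ab\,(a+\tau b).\tag{2.2}$$
Note that $L>\mu$. With $\nu_*:=1/(d+2)$, a direct computation gives
$$\operatorname{sign}(\tau\kappa-\mu)=\operatorname{sign}(d\lambda-2\mu)=\operatorname{sign}(\nu-\nu_*).\tag{2.3}$$

DEFINITION 2.1. The point $C\in K$ is *permeable* in each of the following cases:

- (P1) $C$ is an interior point of $K$ relative to $\mathbb I$.
- (P2) Near $C$, the set $K$ is the half-plane $\ell\le\ell(C)$, with $ab\neq0$ and $q\le0$.
- (P3) Near $C$, the set $K$ is the line $\ell=\ell(C)$, with $a+\tau b=0$.

All other points, including vertices and end points, are *tight*.

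### 2.2. Expansion of the effective tensor.

Let $Y=(\mathbb R/2\pi\mathbb Z)^d$, with mean $\langle\cdot\rangle$ and variance $\operatorname{Var}$. We write $\varepsilon$ for the symmetric gradient. For a uniformly positive definite $Z\in L^\infty(Y;\mathbb E)$, the effective tensor is given by
$$Z^{\rm hom}E=\langle Z(E+\varepsilon(\chi E))\rangle,\qquad \nabla\cdot Z(E+\varepsilon(\chi E))=0,$$
where $\chi E\in H^1(Y)^d$ is the corrector with mean zero. For $K'\subset K$, let $\mathcal G(K')$ be the closure of the set of all $Z^{\rm hom}$ with $K'$-valued $Z$.

For a unit vector $n$, define the orthogonal projections
$$N_nE=(n\cdot En)\,n\otimes n,\qquad T_nE=En\otimes n+n\otimes En-2N_nE,$$
and put
$$\Gamma_n=\frac1L N_n+\frac1{2\mu}T_n .$$
We set $\Gamma_k=\Gamma_{k/|k|}$ for $k\neq0$ and $\Gamma_0=0$, and denote the Fourier multiplier with this symbol by $\Gamma$.

For $Z=C+D$, the cell problem reads $e=-\Gamma D(E+e)$ with $e=\varepsilon(\chi E)$. For small $\|D\|_\infty$ this yields the convergent power series (cf. [11, Chapter 14])
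$$Z^{\rm hom}=C+\langle D\rangle-\langle D\Gamma D\rangle+\langle D\Gamma D\Gamma D\rangle-\cdots.\tag{2.4}$$

The traces of $P_1N_n$, $P_1T_n$, $P_2N_n$ and $P_2T_n$ are $1/d$, $0$, $(d-1)/d$ and $d-1$. Hence the mean $\bar\Gamma$ of $\Gamma_n$ over the sphere satisfies
$$\bar\Gamma^{-1}=L\,[1,\tau],\qquad \operatorname{tr}(P_i\Gamma_n)=\operatorname{tr}(P_i\bar\Gamma)\quad(i=1,2).\tag{2.5}$$
By (2.3), $C$ is a multiple of $\bar\Gamma^{-1}$ exactly when $\nu=\nu_*$. The tensor $S=[b,-a]$ spans the kernel of $\ell$ in $\mathbb I$ and satisfies
$$\ell(S\bar\Gamma S)=\frac{q}{L\tau}.\tag{2.6}$$

### 2.3. Tight points.

Throughout, $c$ denotes a positive constant that may change from line to line.

LEMMA 2.2. *Let $S=[b,-a]$ and $S'=[a,b]/(a^2+b^2)$. There are $c,\delta_0>0$, locally uniform in $(C,a,b)$, with the following property. If $Z=C+\theta S-\sigma S'$ with scalar functions $\theta$ and $\sigma\ge0$, and $|Z-C|\le\delta\le\delta_0$, then*
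$$\ell(Z^{\rm hom}-C)\le-(1-c\delta)\langle\sigma\rangle-\Big(\frac q{L\tau}-c|ab|\delta\Big)\operatorname{Var}\theta.\tag{2.7}$$

*Proof.* Write $D=Z-C=[D_\kappa,D_\mu]$. The terms of order at least three in (2.4) have the quadratic form
$$E\mapsto\langle \Gamma DE:D(1+\Gamma D)^{-1}\Gamma DE\rangle .$$
Since $\Gamma$ annihilates constants, its modulus is at most $c\delta\langle|(D-\langle D\rangle)E|^2\rangle$. Moreover, $\langle D\Gamma D\rangle=\sum_k\hat D_{-k}\Gamma_k\hat D_k$, and $D$ acts as a scalar on the ranges of $P_1$ and $P_2$. Taking traces and using (2.5), we get
$$\begin{aligned}\kappa(Z^{\rm hom}-C)&=\langle D_\kappa\rangle-\big(L^{-1}+O(\delta)\big)\operatorname{Var}D_\kappa,\\ \mu(Z^{\rm hom}-C)&=\langle D_\mu\rangle-\big((L\tau)^{-1}+O(\delta)\big)\operatorname{Var}D_\mu.\end{aligned}$$
Because $\sigma\geq0$ and $|\theta|+\sigma\le c\delta$, we have
$$\operatorname{Var}D_\kappa=b^2\operatorname{Var}\theta+O(\delta\langle\sigma\rangle),\qquad \operatorname{Var}D_\mu=a^2\operatorname{Var}\theta+O(\delta\langle\sigma\rangle).$$
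Multiply the two expansions by $a$ and $b$, add them, and use $\ell(D)=-\sigma$. ∎

THEOREM 2.3. *Let $C$ be tight. Then there are $\delta>0$ and a form (2.1) such that $\ell\le\ell(C)$ on $\mathcal G(K_\delta)$. If $K$ is a half-plane near $C$, this holds for the form that defines the half-plane.*

*Proof.* In the half-plane case, tightness means $ab=0$ or $q>0$, so the right-hand side of (2.7) is nonpositive for small $\delta$. If $K$ is a line near $C$, the same argument applies to $\ell$ or to $-\ell$, since $q$ is odd in $(a,b)$.

At a vertex or end point, choose $\ell$ with $\ell(X-C)\le-|X-C|$ on $K$. Then (2.4) gives $\ell(Z^{\rm hom}-C)\le-\langle|D|\rangle+c\langle|D|^2\rangle$, which is nonpositive for small $\delta$. ∎

### 2.4. Permeable points.

We first show that the second- and third-order terms of (2.4) reach every direction. Let $\mathbb L=\operatorname{span}\{\Gamma_n:|n|=1\}$.

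LEMMA 2.4. *For every $S\in\mathbb I\setminus\{0\}$, the space*
$$\mathbb W:=\mathbb L+\operatorname{span}\{\Gamma_nS\Gamma_{n'}+\Gamma_{n'}S\Gamma_n:|n|=|n'|=1\}$$
*is equal to $\mathbb E$.*

*Proof.* We have $\Gamma_n=\Lambda N_n$ for the linear map $\Lambda:\mathbb E\to\mathbb E$ defined by
$$(\Lambda X)E=\frac{(X\mathbf 1)E+E(X\mathbf 1)}{2\mu}-\Big(\frac1\mu-\frac1L\Big)XE.\tag{2.8}$$
This map is injective. Indeed, $(\Lambda X)\mathbf 1=X\mathbf 1/L$, so $\Lambda X=0$ implies first $X\mathbf 1=0$ and then $X=0$. The $N_n$ span the totally symmetric fourth-order tensors. Thus $\mathbb L$ has codimension $6-5=1$ for $d=2$ and $21-15=6$ for $d=3$.

Put $X^\flat_{ij}=\sum_kX_{ikjk}$ and define $\mathcal R:\mathbb E\to\mathbb S$ by
$$\mathcal RX=\frac{4\mu}L\,(X^\flat-X\mathbf 1)-(d-2)X\mathbf 1-(X\mathbf 1:\mathbf 1)\mathbf 1 .$$
With $G_n=(d-2)n\otimes n+\mathbf 1$, we have $N_n^\flat=N_n\mathbf 1=n\otimes n$, $T_n\mathbf 1=0$ and $T_n^\flat=G_n/2$. Therefore
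$$\mathcal RN_n=-G_n,\qquad \mathcal RT_n=\frac{2\mu}LG_n,\qquad \mathcal R\Gamma_n=0.$$

It follows that $\dim\mathbb W\ge\dim\mathbb L+\dim\mathcal R\mathbb W$. For $d=2$ it suffices to show $\mathcal R\mathbb W\ne\{0\}$. For $d=3$, the space $\mathcal R\mathbb W$ is invariant under rotations. It therefore equals $\mathbb S$ as soon as it contains a matrix with nonzero trace and a matrix outside $\mathbb R\mathbf 1$.

Suppose first that $S\notin\mathbb RC$, and let $L_S,\mu_S$ be the corresponding moduli of $S$. Then
$$\Gamma_nS\Gamma_n=\frac{L_S}{L^2}N_n+\frac{\mu_S}{2\mu^2}T_n$$
is not a multiple of $\Gamma_n$. Hence $N_n\in\mathbb W$, and $G_n$ has the required properties.

It remains to treat $S=C$. Let $E_i=e_i\otimes e_i$, $E_{12}=(e_1\otimes e_2+e_2\otimes e_1)/\sqrt2$ and $P=E_1+E_2$. The space $\mathbb W$ contains
$$X=\Gamma_{e_1}C\Gamma_{e_2}+\Gamma_{e_2}C\Gamma_{e_1}=\frac\lambda{L^2}(E_1\otimes E_2+E_2\otimes E_1)+\frac1\mu E_{12}\otimes E_{12}.$$
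From $X\mathbf 1=\lambda P/L^2$ and $X^\flat=P/(2\mu)$ we obtain
$$L^3\mathcal RX=\begin{cases}8\mu^2\mathbf 1,&d=2,\\ \big((\lambda+\mu)^2+7\mu^2\big)P-2\lambda L\mathbf 1,&d=3.\end{cases}$$
This settles $d=2$.

For $d=3$, this matrix is not a multiple of $\mathbf 1$, and its trace is $4(4\mu^2-\lambda L)$. If $\nu=1/5$, then $\lambda L=16\mu^2/9$ and the trace is nonzero. If $\nu\neq1/5$, the elements $\bar\Gamma$ and $\bar\Gamma C\bar\Gamma$ of $\mathbb W$ are independent and span $\mathbb I$. Then $\mathbb W$ contains the spherical mean of $N_n$, whose image under $\mathcal R$ has trace $-4$. ∎

A *triad* is a triple $k_1,k_2,k_3\in\mathbb Z^d$ with $k_1+k_2+k_3=0$ and $k_1,k_2$ linearly independent. We associate with it the tensor
$$\Theta(k_1,k_2,k_3)=\sum_{i\neq j}\Gamma_{k_i}S\Gamma_{k_j}.$$

LEMMA 2.5. *For $S\in\mathbb I\setminus\{0\}$, the space $\mathbb L$ and the tensors $\Theta$ of all triads span $\mathbb E$.*

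*Proof.* The map $\Theta$ is homogeneous of degree zero and continuous on triples of nonzero real vectors with sum zero. By density, the span contains its values on all such triples, as well as their limits. In particular, it contains $\Theta(n',n',-2n')=6\Gamma_{n'}S\Gamma_{n'}$ and
$$\lim_{t\to0}\Theta(tn,n',-n'-tn)=2(\Gamma_nS\Gamma_{n'}+\Gamma_{n'}S\Gamma_n)+2\Gamma_{n'}S\Gamma_{n'}.$$
The claim follows from Lemma 2.4. ∎

THEOREM 2.6. *Let $C$ be permeable. There are $c_0,\delta_0>0$ such that the following holds for $0<\delta\le\delta_0$ and $U=\{X\in\mathbb E:|X-C|<c_0\delta^3\}$. There is a smooth map $Z:U\times Y\to K_\delta$ with*
$$Z(X,\cdot)^{\rm hom}=X\qquad\text{for all }X\in U.$$
*In case (P3), and in case (P2) with $q=0$, the exponent 3 cannot be lowered.*

*Proof.* Take $S=C$ in case (P1) and $S=[b,-a]$ otherwise. In (P2) and (P3) we have $ab\ne0$, so $S$ is always invertible. By (2.6),
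$$C+s_1S+s_2S\bar\Gamma S\in K\qquad\text{for small }|s_1|\text{ and small }s_2\ge0.\tag{2.9}$$

First, we select the wave vectors. By Lemma 2.5 there are finitely many triads $(k_1^r,k_2^r,k_3^r)$ whose tensors $\Theta_r$, together with $\mathbb L$, span $\mathbb E$.

Let $\mathcal C$ be the convex cone generated by the $\Gamma_k$ with $k\in\mathbb Z^d$. Then $\bar\Gamma$ is an interior point of $\mathcal C$ relative to $\mathbb L$. Otherwise some nonzero linear form on $\mathbb L$ would be nonnegative on all $\Gamma_n$ and nonpositive on their mean, which is impossible.

Choose finitely many $n_j\in\mathbb Z^d\setminus\{0\}$ such that the $\Gamma_{n_j}$ span $\mathbb L$. For large $R>0$, the tensor $R\bar\Gamma-2\sum_{r,i}\Gamma_{k_i^r}-\sum_j\Gamma_{n_j}$ belongs to $\mathcal C$. After enlarging the list $(n_j)$ we thus have
$$R\bar\Gamma=2\sum_{r,i}\Gamma_{k_i^r}+\sum_jw_j\Gamma_{n_j},\qquad w_j>0.\tag{2.10}$$

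Next, we remove unwanted resonances. Arrange the wave vectors in blocks $\{\pm n_j\}$ and $\{\pm k_1^r,\pm k_2^r,\pm k_3^r\}$. Multiply each block in turn by an integer larger than twice the length of every vector in the previous blocks. This changes neither $\Theta_r$ nor (2.10). The blocks are now disjoint, and three wave vectors can add up to zero only within one block. Hence the only such triples are the permutations of $\pm(k_1^r,k_2^r,k_3^r)$.

For small parameters $t$, $\xi=(\xi_j)$ and $z=(z_r)$, define
$$\begin{aligned}\theta(y)={}&\sum_j\sqrt{2(w_j-t\xi_j)}\,\cos(n_j\cdot y)\\&+2\sum_r\big(\cos(k_1^r\cdot y)+\cos(k_2^r\cdot y)+\cos(k_3^r\cdot y+\arccos z_r)\big)\end{aligned}$$
and
$$Z=C+D,\qquad D=t\theta S+t^2R\,S\bar\Gamma S.$$
By (2.9), $Z$ takes values in $K_{c|t|}$. The first three terms of (2.4) are
$$\begin{aligned}\langle D\rangle&=t^2R\,S\bar\Gamma S,\\ \langle D\Gamma D\rangle&=t^2\sum_k|\hat\theta_k|^2S\Gamma_kS=t^2R\,S\bar\Gamma S-t^3\sum_j\xi_jS\Gamma_{n_j}S,\\ \langle D\Gamma D\Gamma D\rangle&=t^3\!\!\sum_{k+k'+k''=0}\!\!\hat\theta_k\hat\theta_{k'}\hat\theta_{k''}\,S\Gamma_kS\Gamma_{k''}S+O(t^4)=2t^3\sum_rz_rS\Theta_rS+O(t^4).\end{aligned}$$

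The contributions of order $t^2$ cancel. Since $Z^{\rm hom}$ is analytic in the parameters, the map $F(t,\xi,z)=t^{-3}(Z^{\rm hom}-C)$ extends analytically to $t=0$, with
$$F(0,\xi,z)=S\Big(\sum_j\xi_j\Gamma_{n_j}+2\sum_rz_r\Theta_r\Big)S.\tag{2.11}$$
This linear map is onto $\mathbb E$. The implicit function theorem gives a smooth solution $(\xi,z)(t,X')$ of $F=X'$ for all small $t$ and $X'\in\mathbb E$. We take $t$ to be a small fixed multiple of $\delta$ and $X'=t^{-3}(X-C)$.

Finally, if $q=0$, then (2.7) shows that $\ell\le\ell(C)+c\delta^3$ on $\mathcal G(K_\delta)$. This proves the last assertion. ∎

By Theorems 2.3 and 2.6, *$C$ is an interior point of $\mathcal G(K_\delta)$ in $\mathbb E$ for every $\delta>0$ if and only if $C$ is permeable.* For a fixed Poisson's ratio, the same arguments determine the order of the contrast that is needed near $\nu_*$.

COROLLARY 2.7. *Let $C_\nu$ be the isotropic tensor with $\mu=1$ and Poisson's ratio $\nu$, where $\nu$ ranges over a compact subinterval of $(-1,\frac12)$ with $\nu_*$ in its interior. Put $\mathcal G_{\nu,\delta}=\mathcal G(\{sC_\nu:|s-1|\le\delta\})$. There are $c_1,c_2>0$ such that for all small $\delta>0$:*

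*(i) if $|\nu-\nu_*|\le c_1\delta$, then $\mathcal G_{\nu,\delta}$ contains the ball in $\mathbb E$ of radius $c_1\delta^3$ around $C_\nu$;*

*(ii) if $|\nu-\nu_*|\ge c_2\delta$, then $C_\nu$ is a boundary point of $\mathcal G_{\nu,\delta}$.*

*Proof.* For (ii), apply (2.7) with $\sigma=0$ and $(a,b)=\pm(1,-\kappa)$. Since $\tau\kappa-1$ is a smooth positive multiple of $\nu-\nu_*$, one choice of sign gives $q\ge c|\nu-\nu_*|$.

For (i), take the function $\theta$ constructed for $S=C=C_{\nu_*}$, and let $\beta$ be given by $C\bar\Gamma C=\beta C$. Since (2.8) is injective, (2.10) is equivalent to the same identity for the tensors $N_n$. It therefore holds for every $\nu$. Set
$$\nu=\nu_*+ts,\qquad Z=(1+t\theta+t^2R\beta)\,C_\nu,$$
and expand around $C_\nu$. The two terms that cancelled before now leave
$$t^2R\,(\beta C_\nu-C_\nu\bar\Gamma C_\nu)=t^3sX_0+O(t^4),$$
where $\bar\Gamma$ belongs to $C_\nu$ and $X_0$ is a fixed tensor. Thus $t^{-3}(Z^{\rm hom}-C_\nu)$ is analytic in $(t,s,\xi,z)$, and at $t=0$ it equals (2.11) plus $sX_0$. We conclude as before, with $s$ as an additional small parameter. ∎

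## 3. Consequences for the inverse problem.

### 3.1. The misfit and its continuity.

Let $\Omega\subset\mathbb R^d$ be a smooth bounded domain, $I=(0,T)$, $V=H^1(\Omega)^d$ and $H=L^2(\Omega)^d$. A *material* is a uniformly positive definite field $\Psi\in L^\infty(\Omega;\mathbb E)$. It is *feasible* if $\Psi(x)\in K$ a.e. We put $\langle A(\Psi)v,w\rangle=\int_\Omega\Psi\varepsilon(v):\varepsilon(w)\,dx$ for $v,w\in V$.

ASSUMPTION 1.

- (A1.1) The density $\rho$ is Lipschitz continuous and positive on $\bar\Omega$.
- (A1.2) The finitely many sources $f_i\in H^3(I;V^*)$ vanish near $t=0$.
- (A1.3) The data satisfy $u_i^{\rm obs}\in L^2(I\times\Omega_i)^d$ with open sets $\Omega_i\subset\Omega$.

The wavefields $u_i(\Psi)$ and the misfit are defined by
$$\rho u_{tt}+A(\Psi)u=f_i,\quad u(0)=u_t(0)=0,\qquad J(\Psi)=\frac12\sum_i\|u_i(\Psi)-u_i^{\rm obs}\|^2_{L^2(I\times\Omega_i)}.\tag{3.1}$$
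By [5, Theorem 2.8], the wavefields are bounded in $C(\bar I;V)\cap C^1(\bar I;H)\cap C^2(\bar I;V^*)$, uniformly over materials with common upper and lower bounds. By [5, Theorem 2.13 and section 3.2], $J$ is Fréchet differentiable in $L^\infty$, with
$$J'(\Psi)X=\int_\Omega\operatorname{tr}(QX)\,dx,\qquad Q=\operatorname{sym}\sum_i\int_I\varepsilon(u_i)\otimes\varepsilon(p_i)\,dt\in L^1(\Omega;\mathbb E).$$
Here the $p_i$ are the adjoint states. We call $Q$ the anisotropic sensitivity kernel.

Materials $\Psi_k$ with common bounds *H-converge* to $\Psi$ if the following holds: whenever $z_k\rightharpoonup z$ in $V$ and $\nabla\cdot(\Psi_k\varepsilon(z_k))$ converges in $H^{-1}(\Omega)^d$, we have $\Psi_k\varepsilon(z_k)\rightharpoonup\Psi\varepsilon(z)$ in $L^2$. We use three standard facts; see [1], [2, Chapters 1 and 2] and [14].

- (H1) Every sequence of materials with common bounds has an H-convergent subsequence.
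- (H2) If $B\in L^\infty(\Omega;C(Y;\mathbb E))$ is uniformly positive definite, then $B(x,kx)$ H-converges to $B(x,\cdot)^{\rm hom}$ as $k\to\infty$.
- (H3) An H-limit of $K_\delta$-valued materials takes values in $\mathcal G(K_\delta)$ a.e.

LEMMA 3.1. *Under Assumption 1, H-convergence of $\Psi_k$ to $\Psi$ implies $J(\Psi_k)\to J(\Psi)$.*

*Proof.* Fix a source $f$. By the uniform bounds, a subsequence of the wavefields $u_k$ converges in $C(\bar I;H)$ to a function $u$ with zero initial data. For $\varphi\in C_c^\infty(I)$, the functions $z_k=\int\varphi u_k\,dt$ converge weakly in $V$, and
$$A(\Psi_k)z_k=\int(\varphi f-\varphi''\rho u_k)\,dt$$
converges in $V^*$. Hence the stresses converge weakly, and $u$ solves (3.1). By uniqueness, the whole sequence converges. ∎

### 3.2. Local minimizers.

At an isotropic minimizer, the usual first-order conditions involve at most two components of $Q$. At permeable points, all 6 or 21 components must vanish.

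THEOREM 3.2. *Let Assumption 1 hold. Suppose that the feasible material $\Psi_*$ minimizes $J$ among all feasible $\Psi$ with $\|\Psi-\Psi_*\|_\infty\le r$, for some $r>0$. Then*
$$Q(x)=0\qquad\text{for a.e. }x\text{ such that }\Psi_*(x)\text{ is permeable.}$$
*If the essential range of $\Psi_*$ consists of permeable points, then $\Psi_*$ is an $L^\infty$-local minimizer of $J$ among all anisotropic materials, without constraints.*

*Proof.* Apply Theorem 2.6 at each permeable point, with $\delta\le r/2$ so small that $c_0\delta^3\le\delta$. Select countably many of the resulting balls, with centers $C_j$, radii $r_j$ and maps $Z_j$, such that the concentric balls of radius $r_j/3$ cover all permeable points. Let $\omega_j$ be the set of $x$ for which $j$ is the first index with $|\Psi_*(x)-C_j|<r_j/3$.

Fix $N$. Let $X\in L^\infty(\Omega;\mathbb E)$ vanish outside $\omega_1\cup\dots\cup\omega_N$ and satisfy $\|X\|_\infty\le\min_{j\le N}r_j/3$. Define
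$$B(x,y)=\begin{cases}Z_j(\Psi_*(x)+X(x),y),&x\in\omega_j,\ j\le N,\\ \Psi_*(x),&\text{otherwise.}\end{cases}$$
The materials $B(x,kx)$ are feasible and lie within distance $r$ of $\Psi_*$. By (H2) they H-converge to $\Psi_*+X$. Lemma 3.1 gives
$$J(\Psi_*)\le J(\Psi_*+X).$$
Therefore $Q=0$ a.e. on every $\omega_j$. Under the last hypothesis, finitely many of the smaller balls cover the compact essential range. Every sufficiently small $X$ is then allowed. ∎

In particular, a constraint has a vanishing Lagrange multiplier wherever it is active at a point of type (P2). No regularity of $\Psi_*$ is needed for this conclusion.

### 3.3. Vanishing regularization.

Let $\mathcal O\subset\mathbb E$ be the union of all balls $U$ from Theorem 2.6. This open set contains every permeable point. Following [5, Example 3.4], we take a reference model $\bar\Psi$ and $M=(H^2\cap H_0^1)(\Omega;\mathbb I)$, and consider
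$$j_\alpha:=\min\Big\{J(\bar\Psi+m)+\frac\alpha2\|m\|_M^2\;:\;m\in M,\ \bar\Psi+m\text{ feasible}\Big\}.\tag{3.2}$$

ASSUMPTION 2. Assumption 1 holds, and:

- (A2.1) $\bar\Psi\in C^\infty(\bar\Omega;\mathbb I)$ is feasible and $f_i\in H^3(I;H)$.
- (A2.2) $u_i^{\rm obs}=u_i(\Psi^\dagger)$ on $I\times\Omega_i$, where $\Psi^\dagger\in C^\infty(\bar\Omega;\mathbb E)$ and $\Psi^\dagger(\bar\Omega)\subset\mathcal O$.

Minimizers $m_\alpha$ exist because $M$ embeds compactly into $L^\infty$. The true material $\Psi^\dagger$ may be anisotropic and may violate the constraints.

The next lemma uses the boundary layer and duality method of quantitative homogenization [15, 16]. We include the proof because our coefficients are patched together and must remain feasible.

LEMMA 3.3. *Under Assumption 2, for $0<h\le1$ there is a feasible material $\Psi_h$ with $\Psi_h-\bar\Psi\in C_c^\infty(\Omega;\mathbb I)$, $\|\Psi_h-\bar\Psi\|_M\le ch^{-2}$ and*
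$$\|(A(\Psi_h)+1)^{-1}\phi-(A(\Psi^\dagger)+1)^{-1}\phi\|_H\le ch\|\phi\|_H\qquad\forall\,\phi\in H.$$

*Proof.* Fix a grid of closed cubes $W$ so fine that each $\Psi^\dagger(W\cap\bar\Omega)$ lies in one ball $U$. With the corresponding map $Z$, set $B(x,y)=Z(\Psi^\dagger(x),y)$ on $W\cap\Omega$.

Let $\Sigma$ be the union of $\partial\Omega$ and the faces of the grid, and let $\Sigma_h=\{x\in\Omega:\operatorname{dist}(x,\Sigma)<h\}$. The trace inequality gives
$$\|w\|_{L^2(\Sigma_h)}\le ch^{1/2}\|w\|_{H^1(\Omega)}.\tag{3.3}$$
Choose $\zeta\in C_c^\infty(\Omega\setminus\Sigma;[0,1])$ with $\zeta=1$ outside $\Sigma_h$ and $|\nabla^j\zeta|\le ch^{-j}$ for $j=1,2$. Define
$$\Psi_h(x)=\zeta B(x,x/h)+(1-\zeta)\bar\Psi(x).$$
This material is feasible by convexity and satisfies the bound in $M$. We abbreviate $A_h=A(\Psi_h)$.

Let $\chi(x,y)$ be the corrector of $B(x,\cdot)$. The field $GE=B(E+\varepsilon_y(\chi E))-\Psi^\dagger E$ has zero mean and zero divergence in $y$. Hence
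$$G_{ij}=\sum_l\partial_{y_l}g_{ijl},\qquad g_{ijl}=\Delta_y^{-1}(\partial_{y_l}G_{ij}-\partial_{y_j}G_{il})=-g_{ilj}.$$
On each cube, $\chi$ and $g$ are smooth with bounded derivatives.

Put $z=(A(\Psi^\dagger)+1)^{-1}\phi$ and $z_h=(A_h+1)^{-1}\phi$. Elliptic regularity gives $\|z\|_{H^2}\le c\|\phi\|_H$. For $\tilde z=z+h\zeta\chi(x,x/h)\varepsilon(z)$, the product rule yields
$$\big(\Psi_h\varepsilon(\tilde z)-\Psi^\dagger\varepsilon(z)\big)_{ij}=\sum_l\partial_l\big(h\zeta\, g_{ijl}(x,x/h)\varepsilon(z)\big)+r_{ij},$$
where $|r|\le ch(|\nabla z|+|\nabla^2z|)+c\,1_{\Sigma_h}|\nabla z|$. By antisymmetry and compact support, the sum is orthogonal to $\nabla v$ for every $v\in V$. Using (3.3) and $\|\tilde z-z\|_H\le ch\|\phi\|_H$, we obtain
$$|\langle(A_h+1)(\tilde z-z_h),v\rangle|\le c\|\phi\|_H\big(h\|v\|_V+h^{1/2}\|\nabla v\|_{L^2(\Sigma_h)}\big).\tag{3.4}$$

The choice $v=\tilde z-z_h$ and Korn's inequality give $\|\tilde z-z_h\|_V\le ch^{1/2}\|\phi\|_H$. By (3.3), $\|\nabla\tilde z\|_{L^2(\Sigma_h)}$ obeys the same bound. Therefore
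$$\|\nabla(A_h+1)^{-1}\phi\|_{L^2(\Sigma_h)}\le ch^{1/2}\|\phi\|_H\qquad\forall\,\phi\in H.$$
We now insert $v=(A_h+1)^{-1}(\tilde z-z_h)$ into (3.4) and apply this estimate to $v$. The result is $\|\tilde z-z_h\|_H\le ch\|\phi\|_H$, which proves the claim. ∎

THEOREM 3.4. *Let Assumption 2 hold.*

*(i) We have $j_\alpha\le c\,\alpha^{1/3}$ for $0<\alpha\le1$.*

*(ii) Suppose in addition that $\Omega_i=\Omega$ for all $i$ and that $J(\Psi)>0$ for every feasible material $\Psi$. Then, as $\alpha\to0$, all minimizers of (3.2) satisfy*
$$j_\alpha\asymp\alpha^{1/3},\qquad J(\bar\Psi+m_\alpha)\asymp\alpha^{1/3},\qquad\|m_\alpha\|_M\asymp\alpha^{-1/3}.$$

*Proof.* For (i) we use an elliptic projection, as in [4]. Fix a source $f$ and let $u=u(\Psi^\dagger)$. Differentiating (3.1) three times in $t$ and applying the energy estimate shows $u\in C^4(\bar I;H)$. Thus
$$\phi:=(A(\Psi^\dagger)+1)u=f-\rho u_{tt}+u\in H^2(I;H),$$
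and $\phi$ vanishes near $t=0$. By Lemma 3.3, $w=(A_h+1)^{-1}\phi$ satisfies $\|u-w\|_{H^2(I;H)}\le ch$. The difference $e=u(\Psi_h)-w$ has zero initial data and solves
$$\rho e_{tt}+A_he=\rho(u-w)_{tt}-(u-w).$$
The energy estimate is uniform in $h$ and gives $\|e\|_{L^2(I;H)}\le ch$. Hence $j_\alpha\le c(h^2+\alpha h^{-4})$, and we take $h=\alpha^{1/6}$.

For (ii), we claim that every competitor $m$ in (3.2) satisfies
$$J(\bar\Psi+m)\,\big(1+\|\nabla m\|_{L^2}^2\big)\ge c>0.\tag{3.5}$$
Suppose that the left-hand side tends to zero along a sequence $m_k$. A subsequence of $\Psi_k=\bar\Psi+m_k$ converges weakly-$*$ to some $\Psi_\infty$, which is feasible by convexity. Fix a source, let $w_k=u(\Psi_k)-u(\Psi^\dagger)$, and let $v$ be smooth on $\bar I\times\bar\Omega$ with compact support in time.

For $\zeta\in C_c^\infty(\Omega)$, we split the following integral by $1=\zeta+(1-\zeta)$ and integrate the first part by parts:
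$$\Big|\int_I\!\int_\Omega\Psi_k\varepsilon(w_k):\varepsilon(v)\Big|\le c_\zeta\|w_k\|_{L^2(I;H)}\big(1+\|\nabla m_k\|_{L^2}\big)+c\|1-\zeta\|_{L^2}.$$
The second constant is independent of $k$ and $\zeta$, since $w_k$ is bounded in $L^2(I;V)$. The first term tends to zero and the second can be made arbitrarily small. Passing to the limit in (3.1) now shows that $u(\Psi^\dagger)$ solves the wave equation for $\Psi_\infty$. Thus $J(\Psi_\infty)=0$, a contradiction, and (3.5) follows.

Since $m$ is uniformly bounded and vanishes on $\partial\Omega$, integration by parts gives $\|\nabla m\|_{L^2}^2\le c\|m\|_M$. Therefore
$$J(\bar\Psi+m)\ge\frac{c}{1+\|m\|_M}.$$
Together with (i), this gives $\|m_\alpha\|_M\ge c\alpha^{-1/3}$ for small $\alpha$. Part (i) also gives $\|m_\alpha\|_M\le c\alpha^{-1/3}$, and hence $j_\alpha\ge J(\bar\Psi+m_\alpha)\ge c\alpha^{1/3}$. ∎

REMARK 3.5. For comparison, $j_\alpha=O(\alpha)$ if some competitor in (3.2) fits the data exactly. Theorem 3.4 does not conflict with the results of [5], where $\alpha$ is fixed. The competitors used above oscillate on the scale $\alpha^{1/6}$, and a coarse parameter mesh cannot represent them.

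## 4. Examples.

### 4.1. Common bounds.

Table 4.1 evaluates Definition 2.1 at points where only the stated constraint is active. The first three rows follow from (2.3), since $\nu$ increases with $\kappa/\mu$. For the bounds on $\lambda$ we use $2\tau/d<1$. At constant density, bounds on $\lambda+2\mu$ and $\mu$ are bounds on the P- and S-wave velocities.

TABLE 4.1. *Classification of common constraints.*

| constraint | $(a,b)$ | permeable |
|---|---|---|
| $\nu\ge\nu^a$ | $(-1,\ \kappa/\mu)$ | iff $\nu^a\ge1/(d+2)$ |
| $\nu\le\nu^b$ | $(1,\ -\kappa/\mu)$ | iff $\nu^b\le1/(d+2)$ |
| $\nu=\nu^0$ | $(1,\ -\kappa/\mu)$ | iff $\nu^0=1/(d+2)$ |
| upper bound on $\lambda$ | $(1,\ -2/d)$ | always |
| lower bound on $\lambda$ | $(-1,\ 2/d)$ | never |
| upper bound on $\lambda+2\mu$ | $(1,\ 2-2/d)$ | never |
| lower bound on $\lambda+2\mu$ | $(-1,\ 2/d-2)$ | always |
| any bound on $\kappa$ or on $\mu$ | $ab=0$ | never |

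### 4.2. The test cases of Boehm and Ulbrich.

The joint inversion in [5, section 5.2] is two-dimensional and uses the intervals $[0.15,0.31]$ and $[0.225,0.275]$. Both contain $1/4$ in their interior, so all four bounds are tight. In three dimensions, the lower bound $0.225$ would be permeable.

The borehole and Marmousi examples [5, sections 5.3 and 5.4] both fix $\nu=1/4$. In the first, $d=3$ and every point is tight. In the second, $d=2$ and the ratio is exactly $\nu_*$. The single scalar field of this parameterization can therefore imitate every nearby anisotropic medium. By Theorem 3.2, any $L^\infty$-local minimizer of (3.1) in this class that stays uniformly away from the box bounds is also a local minimizer with respect to all six elastic moduli.

### 4.3. An experiment that detects the dichotomy.

Let the true material be a constant positive definite tensor $C^\dagger\in\mathbb E$. Choose $\eta\in C_c^\infty(\Omega)$ with $\eta\ge0$ and $\int\eta=1$, and a nonzero wavelet $s\in C^\infty(\bar I)$ that vanishes near $0$. Let $v_i$ run through a basis of the affine vector fields. Set $\Omega_i=\Omega$ and
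$$u_i^{\rm obs}=s(t)\eta(x)v_i(x),\qquad f_i=\rho\,\partial_t^2u_i^{\rm obs}-\nabla\cdot\big(C^\dagger\varepsilon(u_i^{\rm obs})\big).\tag{4.1}$$

THEOREM 4.1. *Let $K$ coincide near $C$ with the half-plane $\ell\le\ell(C)$, and let $\ell(C^\dagger)>\ell(C)$. Consider (4.1), with a density satisfying (A1.1) and a smooth feasible reference model.*

*(i) If $C$ is permeable and $C^\dagger$ is sufficiently close to $C$, then $j_\alpha\asymp\alpha^{1/3}$ as $\alpha\to0$.*

*(ii) If $C$ is tight and $\delta$ is as in Theorem 2.3, then $J$ has a positive infimum over the $K_\delta$-valued materials.*

*Proof.* We first show that every material $\Psi$ with $J(\Psi)=0$ satisfies
$$\int_\Omega\eta\Psi\,dx=C^\dagger.\tag{4.2}$$
Let $D=\Psi-C^\dagger$. Subtracting the two wave equations gives $\int D\varepsilon(\eta v):\varepsilon(w)=0$ for all affine $v$ and all $w\in V$. For $E,E'\in\mathbb S$ we have
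$$\eta E=\varepsilon(\eta Ex)-\sum_jx_j\,\varepsilon(\eta Ee_j),\qquad E'=\varepsilon(E'x),\qquad x_jE'=\varepsilon\big(x_jE'x-\tfrac12(x\cdot E'x)e_j\big).$$
Hence $\int\eta\,DE:E'=0$, which is (4.2).

Consequently, no material with $\ell(\Psi)\le\ell(C)$ a.e. has zero misfit. This applies to all feasible materials, so (i) follows from Theorem 3.4.

Suppose that the infimum in (ii) is zero. Then (H1), (H3) and Lemma 3.1 produce a $\mathcal G(K_\delta)$-valued material $\Psi$ with zero misfit. By Theorem 2.3 it satisfies $\ell(\Psi)\le\ell(C)$ a.e., a contradiction. ∎

## 5. Conclusion.

We classified the linear constraints on isotropic elastic moduli by their behavior under weak-contrast mixing. At a tight point, a linear inequality for the Voigt averages survives. At a permeable point, no local restriction survives, not even isotropy. An interval for Poisson's ratio is tight at both ends exactly when it contains $1/(d+2)$ in its interior.

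The classification is local and does not say how much contrast a tight bound tolerates in general. Corollary 2.7 gives the order of this contrast for a fixed ratio near $1/(d+2)$. Its exact value remains open, as does the sharp order of $j_\alpha$ when the wavefield is observed only near the surface.

## REFERENCES

[1] G. Allaire. Homogenization and two-scale convergence. *SIAM J. Math. Anal.*, 23:1482–1518, 1992.

[2] G. Allaire. *Shape Optimization by the Homogenization Method*. Springer, New York, 2002.

[3] G.E. Backus. Long-wave elastic anisotropy produced by horizontal layering. *J. Geophys. Res.*, 67:4427–4440, 1962.

[4] G.A. Baker. Error estimates for finite element methods for second order hyperbolic equations. *SIAM J. Numer. Anal.*, 13:564–576, 1976.

[5] C. Boehm and M. Ulbrich. A semismooth Newton-CG method for constrained parameter identification in seismic tomography. *SIAM J. Sci. Comput.*, 37:S334–S364, 2015.

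[6] M. Camar-Eddine and P. Seppecher. Determination of the closure of the set of elasticity functionals. *Arch. Ration. Mech. Anal.*, 170:211–245, 2003.

[7] Y. Capdeville and L. Métivier. Elastic full waveform inversion based on the homogenization method: theoretical framework and 2-D numerical illustrations. *Geophys. J. Int.*, 213:1093–1112, 2018.

[8] E.J. Garboczi and A.R. Day. An algorithm for computing the effective linear elastic properties of heterogeneous materials: three-dimensional results for composites with equal phase Poisson ratios. *J. Mech. Phys. Solids*, 43:1349–1362, 1995.

[9] Y. Grabovsky, G.W. Milton, and D.S. Sage. Exact relations for effective tensors of composites: necessary conditions and sufficient conditions. *Comm. Pure Appl. Math.*, 53:300–353, 2000.

[10] Z. Hashin and S. Shtrikman. A variational approach to the theory of the elastic behaviour of multiphase materials. *J. Mech. Phys. Solids*, 11:127–140, 1963.

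[11] G.W. Milton. *The Theory of Composites*. Cambridge University Press, Cambridge, 2002.

[12] G.W. Milton and A.V. Cherkaev. Which elasticity tensors are realizable? *J. Eng. Mater. Technol.*, 117:483–493, 1995.

[13] F. Murat. Contre-exemples pour divers problèmes où le contrôle intervient dans les coefficients. *Ann. Mat. Pura Appl.*, 112:49–68, 1977.

[14] U. Raitums. On the local representation of G-closure. *Arch. Ration. Mech. Anal.*, 158:213–234, 2001.

[15] Z. Shen and J. Zhuge. Convergence rates in periodic homogenization of systems of elasticity. *Proc. Amer. Math. Soc.*, 145:1187–1202, 2017.

[16] T.A. Suslina. Homogenization of the Neumann problem for elliptic systems with periodic coefficients. *SIAM J. Math. Anal.*, 45:3453–3493, 2013.

[17] V. Šverák. Rank-one convexity does not imply quasiconvexity. *Proc. Roy. Soc. Edinburgh Sect. A*, 120:185–189, 1992.

[18] D. Wachsmuth. Control in the coefficients of an elliptic differential operator: topological derivatives and Pontryagin maximum principle. arXiv:2405.04204, 2024.

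[19] R.W. Zimmerman. Behavior of the Poisson ratio of a two-phase composite material in the high-concentration limit. *Appl. Mech. Rev.*, 47:S38–S44, 1994.

[20] The bulk and shear moduli of planar two-phase elastic isotropic composites. Part I: the G-closure bounds and their attainability. Preprint, arXiv:2612.49270.

[21] The bulk and shear moduli of three-dimensional two-phase elastic isotropic composites: the G-closure bounds and their attainability. Preprint, arXiv:2612.49280.
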